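# Oscillation and Acceleration of the Doubled Lift and Projection Method for Linear Families with a Fully Prescribed Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloor Riley, Webb and Baker observed that the step of the Lift and Projection (LP) method for the least squares inverse eigenvalue problem can be doubled without increasing the objective. We ask whether the doubled method converges, and whether it is twice as fast. We consider linear families of symmetric matrices with all eigenvalues prescribed, and starts that fit the data better than the zero matrix. We prove that the method is then a Riemannian gradient descent on a sphere, with an adaptive step length stored in the norm of the iterate. If the midpoints of consecutive iterates accumulate at a regular stationary point, the iterates tend to a cycle of period at most two. For almost every such start the cycle is nontrivial, and the midpoints converge linearly to a local minimiser. An oscillation of relative amplitude $s$ speeds up the slow modes by a factor of about $2/(1-s^2)$, which can be arbitrarily large. If the curvature of the objective across rays is at most $\varepsilon\le1/6$ times the bound used by LP, then every sufficiently small start reaches a given relative gradient tolerance in a number of iterations bounded independently of $\varepsilon$. In contrast, LP turns its iterate by only $O(\varepsilon)$ per step. Gaussian families with a fixed number of parameters and exact data have $\varepsilon\le n^{-2/3+o(1)}$ with high probability.

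## 1. Introduction

Let $A(x)=A_0+\sum_{i=1}^\ell x_iA_i$ be a family of real symmetric $n\times n$ matrices, with $A_1,\dots,A_\ell$ linearly independent and $\ell\ge2$. Write $\lambda_1(x)\le\dots\le\lambda_n(x)$ for its eigenvalues.

**Problem 1** (Least squares inverse eigenvalue problem). *Given $\lambda_1^*\le\dots\le\lambda_m^*$ with $m\le n$, minimise*
$$F(x)=\frac12\min_{\rho\in S_n}\sum_{i=1}^m(\lambda_{\rho_i}(x)-\lambda_i^*)^2 .$$

Let $\mathcal M$ be the set of symmetric matrices whose spectrum contains the prescribed list. The LP method of Chen and Chu [6] lifts $A(x)$ to a nearest matrix in $\mathcal M$ and projects that matrix back onto the family. Bloor Riley, Webb and Baker [4] identified this with the gradient step $x\mapsto x-B^{-1}\nabla F(x)$, where $B_{ij}=\langle A_i,A_j\rangle_F$. They bounded the Hessian by $H_F\le B$, and deduced that a step of twice the length does not increase $F$ [4, Lemma 4.1 and Corollary 4.2]. This gives the following method.

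> **Algorithm 1.1** (Doubled Lift and Projection)
>
> **given** $x^0\in\mathbb R^\ell$
>
> **for** $k=0,1,2,\dots$
>
> - Lift: choose $Z^k\in\mathcal M$ nearest to $A(x^k)$ in the Frobenius norm.
> - Project: let $z^k$ minimise $\|A(z)-Z^k\|_F$.
> - Reflect: set $x^{k+1}=2z^k-x^k$.

LP itself sets $x^{k+1}=z^k$. We call $z^k$ the *midpoint*, and we call a point *stationary* if LP fixes it for some choice of lift. Our results hold for every choice of lifts.

The corollary in [4] leaves two questions open. Does Algorithm 1.1 converge? Is it twice as fast as LP? The usual theory [1, 3] does not apply, because it needs a guaranteed decrease, and this is lost at step length two.

We study these questions under the assumption
$$A_0=0\quad\text{and}\quad m=n. \tag{L}$$
This is the setting of the Manganese-12 example in [4]. Put $\langle x,y\rangle=x^TBy$ and $|x|=\langle x,x\rangle^{1/2}$. Under (L),
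$$F(x)=F(0)+\tfrac12|x|^2-h(x),\qquad h(x)=\sum_{i=1}^n\lambda_i^*\lambda_i(x). \tag{1.1}$$
The function $h$ is convex and positively homogeneous, so Problem 1 amounts to maximising $h$ on the unit sphere. Write
$$u^k=x^k/|x^k|,\qquad h_k=h(u^k),\qquad g^k=z^k-h_ku^k .$$
Wherever $h$ is differentiable, $g^k$ is its Riemannian gradient on the sphere at $u^k$. In Section 3 we prove the following equivalence.

**Theorem 1.1.** *Assume (L) and $F(x^0)<F(0)$. The directions produced by Algorithm 1.1 follow the Riemannian gradient method*
$$u^{k+1}=\frac{u^k+\eta_kg^k}{|u^k+\eta_kg^k|},\qquad \eta_k=\frac{|x^k|}{F(0)-F(x^k)},$$
*and $\eta_k+\eta_{k+1}\ge4/h_{k+1}$. The LP method is the same iteration with $\eta_k=1/h_k$.*

LP forgets the norm of its initial guess after one step. The doubled method keeps it and uses it as a step length. To measure the benefit, let $M=\max_{|u|=1}h(u)$, let $\mu\ge0$ be the largest number for which $h-\mu|\cdot|$ is convex, and set
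$$\sigma=M-\mu .$$
By Lemma 4.1 below, $\varepsilon=\sigma/M$ is the best constant in $v^TH_F(x)v\le\varepsilon\,v^TBv$ for $|x|=M$ and $\langle v,x\rangle=0$. Thus $\varepsilon$ is small when the bound $H_F\le B$ is pessimistic across rays. We always have $|g^k|\le\sigma$.

**Theorem 1.2.** *Assume (L), $\sigma\le M/6$ and $0<|x^0|\le M$.*

*(a) If $|x^0|\le3\sigma$, then Algorithm 1.1 satisfies $|x^{2j}|\le7\sigma$ for all $j$, and*
$$\sum_{j\ge0}|g^{2j+1}|^2\le13\sigma^2 .$$

*(b) If $|x^0|\ge2\sigma$, then $h_k$ is nondecreasing in Algorithm 1.1 and, with $\Delta=M-h_0$,*
$$h_{k+1}\ge h_k+\frac{|g^k|^2}{|x^0|+2\Delta}\qquad\text{for odd }k .$$
*Moreover $x^{2j}\to(1-s)z$ and $x^{2j+1}\to(1+s)z$ for some stationary point $z$ and some $s\in(-1,1)$.*

*(c) Each step of LP turns the direction $u^k$ by an angle of at most $3\sigma/(2M)$.*

By (a), every sufficiently small start reaches $|g^k|\le\tau\sigma$ within $2\lceil13/\tau^2\rceil$ iterations, however small $\varepsilon$ is. The method does not need to know $\sigma$. By (c), LP needs at least $2d/(3\varepsilon)$ iterations if the directions meeting this tolerance lie at angle at least $d$ from $u^0$. Part (b) should be compared with the guarantee $h_{k+1}\ge h_k+|g^k|^2/(2M)$ for LP, which follows from [4, Theorem 1.2].

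The last theorem puts no restriction on $\sigma$. Let $z\neq0$ be a stationary point near which $F$ is analytic, as it is when $A(z)$ has simple eigenvalues. Under (L), $B^{-1}H_F(z)$ fixes $z$. Let $\gamma_1,\dots,\gamma_{\ell-1}\le1$ be its eigenvalues on $z^\perp$, so that the local convergence factors of LP are $1-\gamma_i$. We call $z$ *regular* if no $\gamma_i$ equals $0$ or $1$. For $|s|<1$ define
$$\nu_i=1-\frac{4\gamma_i(1-\gamma_i)}{1-s^2},\qquad \nu=\max_i|\nu_i| . \tag{1.2}$$

**Theorem 1.3.** *Assume (L).*

*(a) Suppose that $F(x^0)<F(0)$ and that the midpoints of Algorithm 1.1 have a regular cluster point $z$. Then $x^{2j}\to(1-s)z$ and $x^{2j+1}\to(1+s)z$ for some $s\in(-1,1)$. If $\nu<1$, then $\limsup_k|z^k-z|^{1/k}\le\nu^{1/2}$.*

*(b) There is a set of measure zero, depending only on the problem, such that for every $x^0$ outside it the limit in (a) has $s\ne0$ and $\nu<1$. In that case the iterates do not converge, while the midpoints converge linearly to a strict local minimiser.*

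*(c) Conversely, let $z$ be regular and let $s\in(-1,1)$ give $\nu<1$. Every start close enough to $(1-s)z$ tends to a cycle about $z$, whose amplitude tends to $s$ as the start tends to $(1-s)z$.*

For small $\gamma_i$, two steps of LP contract the $i$th mode by about $1-2\gamma_i$. By (1.2), the doubled method is faster on that mode by a factor of about $2/(1-s^2)$. So the expected factor of two is the smallest one that occurs, and belongs to the exceptional case $s=0$. The amplitude is limited by the stability condition $1-s^2>2\max_i\gamma_i(1-\gamma_i)$. The doubled method is not always better: it is slower than LP if some $\gamma_i$ is close enough to $1$, or if the stability condition only just holds.

Several parts of this picture have precedents.

- Under (L), LP is a generalised power method [10], and $\mu$ acts as a shift in the sense of [11].
- The step rule that appears in Section 4 is, up to a correction, that of AdaGrad-Norm [15]. We borrow the two-phase analysis of that paper. The idea that the norm of an iterate can set its own step length appears for normalised neural networks in [2, 16].
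- Prescribed alternating step lengths are a classical way to accelerate gradient methods [18, 8].
- Period-two orbits of gradient descent are studied in [5, 13] for steps just *above* the stability threshold. Here the step is exactly at the threshold, and there is a continuum of cycles.
- The null set argument is of the type used for saddle avoidance [12, 14].

Other approaches to inverse eigenvalue problems include projected gradient methods [9] and Gauss–Newton methods [17]; our comparisons are with LP only. We know of no earlier result on Algorithm 1.1 for Problem 1 beyond [4, Corollary 4.2].

## 2. The Doubled Method

### 2.1. Descent and midpoints

The first lemma does not need (L). For $Z\in\mathcal M$ put $q_Z(x)=\frac12\|A(x)-Z\|_F^2$. The Hoffman–Wielandt theorem gives $F=\min_{Z\in\mathcal M}q_Z$.

**Lemma 2.1.** *In Algorithm 1.1, $F(x^{k+1})\le F(x^k)$ and $F(z^k)\le F(x^k)$. Every cluster point of the midpoints is stationary.*

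*Proof.* Write $q_k=q_{Z^k}$. Then $q_k(x)=\frac12|x-z^k|^2+\text{const}$, so
$$q_k(z^k)\le q_k(x^{k+1})=q_k(x^k)=F(x^k).$$
Since $F\le q_k$, both inequalities follow.

The function $q_k-F=\max_Z(q_k-q_Z)$ is a maximum of affine functions, so it is convex. It vanishes at $x^k$. Therefore
$$0\le q_k(z^k)-F(z^k)\le\tfrac12\big(F(x^k)-F(x^{k+1})\big)\longrightarrow0 .$$
Suppose that $z^k\to z$ along a subsequence. As $q_k(z^k)\le F(x^0)$, we may also assume $Z^k\to Z\in\mathcal M$. In the limit, $Z$ projects to $z$ and $q_Z(z)=F(z)$. Hence $z$ is stationary. ∎

### 2.2. Linear families

From now on we assume (L), and take $\nabla h$ and $\nabla^2h$ with respect to $\langle\cdot,\cdot\rangle$. We have $h(x)=\max_{Z\in\mathcal M}\langle A(x),Z\rangle_F$, and the lifts of $x$ are the maximisers. Since $\langle z^k,y\rangle=\langle Z^k,A(y)\rangle_F$, it follows that
$$\langle z^k,y\rangle\le h(y)\ \text{ for all }y,\qquad\langle z^k,x^k\rangle=h(x^k). \tag{2.1}$$
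Thus $z^k$ is a subgradient of $h$ at $x^k$, and at every positive multiple of $x^k$.

Define
$$W(x)=2\big(F(0)-F(x)\big)=2h(x)-|x|^2,\qquad W_k=W(x^k).$$
The reflection gives $|x^{k+1}|^2-|x^k|^2=2\langle z^k,x^{k+1}-x^k\rangle$, and so
$$W_{k+1}-W_k=2\big(h(x^{k+1})-\langle z^k,x^{k+1}\rangle\big)\ge0. \tag{2.2}$$

Let $\mathcal U$ be the set where $A(x)$ has the largest possible number of distinct eigenvalues. It is an open cone whose complement is a proper algebraic set containing $0$. Multiplicities are locally constant on $\mathcal U$, so $h$ is analytic there.

The spin models in [4] include the identity as a basis matrix, which forces $\mu=0$ and some $\gamma_i=1$. This direction splits off exactly. Write $A(x^k)=t_kI+X_k$ with $X_k$ traceless, and let $\bar\lambda$ be the mean of the $\lambda_i^*$. Then $t_{k+1}=2\bar\lambda-t_k$, while $X_k$ follows Algorithm 1.1 for the traceless part of the family and the data $\lambda_i^*-\bar\lambda$. For such models the theorems should be applied to this reduced problem.

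## 3. Riemannian Gradient Descent on the Sphere

Put
$$a_k=|x^k|,\qquad b_k=2h_k-a_k,\qquad\text{so that}\qquad W_k=a_kb_k .$$

*Proof of Theorem 1.1.* By (2.2), $W_k\ge W_0>0$. Hence $a_k$ and $b_k$ are positive, and both are less than $2M$. By (2.1), $g^k$ is orthogonal to $u^k$. Substituting $z^k=h_ku^k+g^k$ into the reflection gives
$$x^{k+1}=b_ku^k+2g^k,\qquad a_{k+1}^2=b_k^2+4|g^k|^2. \tag{3.1}$$
This is the stated iteration, with $\eta_k=2/b_k=2a_k/W_k$. Since $b_k\le a_{k+1}$,
$$\eta_k+\eta_{k+1}\ge\frac2{a_{k+1}}+\frac2{b_{k+1}}\ge\frac{8}{a_{k+1}+b_{k+1}}=\frac4{h_{k+1}} .$$
For LP we again have $F(x^k)<F(0)$, so $h_k>0$, and $x^{k+1}=h_k(u^k+g^k/h_k)$. ∎

The best multiple of $x^k$ is $h_ku^k$, and the LP step from that point is exactly $g^k$. So $|g^k|$ is the quantity used to stop the iteration in [4], evaluated after rescaling. It also follows that $F(z^k)\le F(0)-\frac12h_k^2$.

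## 4. Global Convergence

Let $\tilde h=h-\mu|\cdot|$.

**Lemma 4.1.** *(a) The vector $z^k-\mu u^k$ is a subgradient of $\tilde h$ at $u^k$. We have $|g^k|\le\sigma$, and $M-2\sigma\le h\le M$ on the unit sphere.*

*(b) For $\mu'\ge0$, the function $h-\mu'|\cdot|$ is convex if and only if its Hessian is positive semidefinite on $\mathcal U$. Consequently, if $M>0$,*
$$\frac\sigma M=\sup\Big\{\frac{v^TH_F(x)v}{v^TBv}:\ x\in\mathcal U,\ |x|=M,\ 0\ne v\in x^\perp\Big\}.$$

*Proof.* (a) The first claim is the sum rule for subgradients, since the norm is differentiable at $u^k$. The convex, positively homogeneous function $\tilde h$ is at most $\sigma|\cdot|$. So all its subgradients have norm at most $\sigma$, and $|\tilde h|\le\sigma$ on the sphere. The vector $g^k$ is the component of $z^k-\mu u^k$ orthogonal to $u^k$.

(b) Necessity is clear. For sufficiency, almost every line avoids $0$ and has only finitely many points outside $\mathcal U$. At those points the slope of the convex function $h$ can only jump upwards. So $h-\mu'|\cdot|$ is convex on almost every line, and hence everywhere by continuity.

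Finally, $B^{-1}H_F=I-\nabla^2h$. The Hessians of $h$ and of the norm both annihilate $x$, and the latter equals $I/|x|$ on $x^\perp$. This gives the formula. ∎

Write $\delta_k=h_{k+1}-h_k$ and $e_k=a_{k+1}-b_k$. By (3.1) and the definition of $b_{k+1}$,
$$e_k=\frac{4|g^k|^2}{a_{k+1}+b_k}\ge0,\qquad b_{k+1}=a_k+2\delta_k-e_k. \tag{4.1}$$

**Lemma 4.2.** *If $W_0>0$ and $b_k\ge2\sigma$, then $2\delta_k\ge e_k$.*

*Proof.* Put $\tilde h_k=\tilde h(u^k)\le\sigma$. By Lemma 4.1(a) and (3.1),
$$\tilde h_{k+1}\ge\langle\tilde h_ku^k+g^k,\,u^{k+1}\rangle=\frac{\tilde h_kb_k+2|g^k|^2}{a_{k+1}} .$$
Subtracting $\tilde h_k$ and using (4.1), we obtain
$$2\delta_k\ge e_k\,\frac{a_{k+1}+b_k-2\tilde h_k}{a_{k+1}}\ge e_k .\qquad∎$$

Now define $c_k=a_k$ for even $k$, and $c_k=b_k$ for odd $k$. Equations (3.1) and (4.1) become
$$\begin{aligned}
k\text{ odd:}&\qquad \eta_k=2/c_k,\qquad c_{k+1}^2=c_k^2+4|g^k|^2,\qquad c_{k+1}-c_k=e_k,\\
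k\text{ even:}&\qquad c_{k+1}-c_k=2\delta_k-e_k .
\end{aligned}\tag{4.2}$$
The first line is the AdaGrad-Norm rule: the step length is inversely proportional to the root of an accumulated sum of squared gradients. The proof below shows that the even steps are short, and that they do not spoil the accumulator $c_k$.

*Proof of Theorem 1.2.* We have $b_0\ge2(M-2\sigma)-M>0$, so $W_0>0$.

Call step $k$ *exceptional* if $k$ is odd and $c_k<2\sigma$. After an exceptional step, $c_{k+1}\le2\sqrt2\,\sigma\le3\sigma$. At every other step, (4.2) and Lemma 4.2 give $c_{k+1}-c_k\le2\delta_k$.

Fix $k$. Let $i\le k$ be the last index that follows an exceptional step, or let $i=0$ if there is none. Then
$$c_k-2h_k\le c_i-2h_i,\qquad c_i\le\max(a_0,3\sigma)\le M. \tag{4.3}$$
For even $k$ this gives
$$b_k=2h_k-c_k\ge2h_i-c_i\ge M-4\sigma\ge2\sigma .$$
So Lemma 4.2 applies at every even step. By (4.2), the whole sequence $c_k$ is nondecreasing.

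(a) If $a_0\le3\sigma$, then (4.3) gives $c_k\le3\sigma+2(h_k-h_i)\le7\sigma$. By monotonicity,
$$4\sum_{k\text{ odd}}|g^k|^2=\sum_{k\text{ odd}}(c_{k+1}^2-c_k^2)\le49\sigma^2 .$$

(b) If $a_0\ge2\sigma$, then $c_k\ge2\sigma$ for all $k$. There are no exceptional steps, and $2\delta_k\ge e_k$ for every $k$. By (4.3), $c_k\le a_0+2\Delta$. For odd $k$,
$$\delta_k\ge\frac{e_k}2=\frac{2|g^k|^2}{c_k+c_{k+1}}\ge\frac{|g^k|^2}{a_0+2\Delta}.$$
For every $k$, (4.1) also gives $\delta_k\ge|g^k|^2/(2M)$.

It remains to prove convergence. Let $t_k=h_\infty-h_k$, where $h_\infty=\lim h_k$. The function $E(u,Z)=\langle A(u),Z\rangle_F$ is analytic on the product of the unit sphere and $\mathcal M$, which is a compact analytic manifold. The Łojasiewicz inequality (see [1]) and compactness give $C>0$ and $\vartheta\in(0,1)$ such that
$$|E-h_\infty|^\vartheta\le C|\nabla E|\qquad\text{whenever }|E-h_\infty|\text{ is small enough.}$$
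At $(u^k,Z^k)$ we have $E=h_k$ and $\nabla E=(g^k,0)$, because $Z^k$ maximises $E(u^k,\cdot)$.

If some $t_k=0$, then $g^k$ vanishes from that index on. Otherwise, for large $k$, concavity gives
$$t_k^{1-\vartheta}-t_{k+1}^{1-\vartheta}\ge(1-\vartheta)t_k^{-\vartheta}\delta_k\ge\frac{1-\vartheta}{2MC}\,|g^k| .$$
In either case $\sum|g^k|<\infty$. Since $\eta_k\le4M/W_0$, the directions converge to some $u$.

Hence $z^k\to z=h(u)u$, which is stationary by Lemma 2.1. The bounded monotone sequence $c_k$ converges, so $x^{2j}\to(1-s)z$ for some $s$, and then $x^{2j+1}\to(1+s)z$. The inequality $W_k\ge W_0>0$ forces $|s|<1$.

(c) The tangent of the angle is $|g^k|/h_k\le\sigma/(M-2\sigma)\le3\sigma/(2M)$. ∎

## 5. Limit Cycles

Wherever $h$ is differentiable, Algorithm 1.1 is the map $T(x)=2\nabla h(x)-x$. Let $\Theta=T\circ T$.

Let $z$ be regular, and let $\Gamma$ be the restriction of $B^{-1}H_F(z)$ to $z^\perp$. By homogeneity, $h$ is analytic near $tz$ for every $t>0$, with
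$$\nabla h(tz)=z,\qquad\nabla^2h(tz)=t^{-1}\nabla^2h(z).$$
So $T(tz)=(2-t)z$, and $\Theta$ fixes $tz$ for $0<t<2$. The derivative $D\Theta(tz)$ is self-adjoint. It fixes $z$, and on $z^\perp$ it equals
$$\Big(\frac{2(I-\Gamma)}{2-t}-I\Big)\Big(\frac{2(I-\Gamma)}{t}-I\Big)=I-\frac{4\Gamma(I-\Gamma)}{t(2-t)}. \tag{5.1}$$
At $t=1-s$ the eigenvalues of (5.1) are the $\nu_i$. Writing $x=tz+\xi$ with $\xi\in z^\perp$, we also have, locally,
$$|\Theta(x)-x|=O(|\xi|),\qquad|\nabla h(x)-z|=O(|\xi|). \tag{5.2}$$

### 5.1. Convergence to a cycle

**Lemma 5.1.** *Under the hypotheses of Theorem 1.3(a), $x^{2j}\to(1-s)z$ and $x^{2j+1}\to(1+s)z$ for some $s\in(-1,1)$.*

*Proof.* The iterates are bounded, and $W_k$ increases to a limit $w_*>0$. Let $\Omega$ be the set of cluster points of the iterates.

Suppose that $x^k\to x$ and $z^k\to z$ along a subsequence. By (2.1) and (2.2), the nonnegative convex function $h-\langle z,\cdot\rangle$ vanishes at $x$ and at $2z-x$. So it vanishes on the segment between them, whose midpoint is $z$. Hence $\nabla^2h(z)(x-z)=0$. Since no $\gamma_i$ equals $1$, we get $x=(1-s)z$ for some $s$. Then
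$$w_*=W(x)=2\langle z,x\rangle-|x|^2=(1-s^2)|z|^2 .$$
This shows that $|s|<1$, and determines $|s|$.

Fix one such limit $p=(1-s)z$. If $x\in\Omega$ is near $p$, then $\nabla h(x)$ is a cluster point of the midpoints near $z$, so it is stationary. As $H_F(z)$ is nonsingular, it equals $z$. By the previous paragraph $x=(1\pm s)z$. Thus $p$ is isolated in $\Omega$.

Choose a closed ball $U$ about $p$ on which $\Theta$ is continuous and which contains no other point of $\Omega$. Suppose that $x^k\in U$ and $x^{k+2}\notin U$ for infinitely many $k$. Along these indices $x^k\to p$, so $x^{k+2}\to\Theta(p)=p$, a contradiction. Hence the iterates of one parity eventually stay in $U$ and converge to $p$. The others converge to $T(p)=(1+s)z$. Replacing $s$ by $-s$ if necessary completes the proof. ∎

### 5.2. The rate

The next lemma includes the boundary case $\nu_i=-1$, where linearisation alone says nothing. The monotonicity of $W$ rules out slow convergence there.

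**Lemma 5.2.** *Suppose that $x^{2j}\to p=(1-s)z$, where $z$ is regular, $|s|<1$ and every $\nu_i\in[-1,1)$. Let $\bar\nu$ be the largest $|\nu_i|$ with $\nu_i\neq-1$, or $0$ if there is none. Then $|x^{2j}-p|=O(\theta^j)$ for every $\theta>\bar\nu$.*

*Proof.* Let $\xi^j$ be the component of $x^{2j}$ in $z^\perp$. By (5.2) it is enough to show $|\xi^j|=O(\theta^j)$ for $\bar\nu<\theta<1$. If no $\nu_i$ equals $-1$, this follows directly from (5.1).

Suppose that some $\nu_i=-1$. Then $1-s^2\le\frac12$, so $s\ne0$, and $(W,\xi)$ are analytic coordinates near $p$. Put $w_j=W_{2j}$, which increases to $w_*=W(p)$. Since $W(tz)=t(2-t)|z|^2$, equation (5.1) gives
$$\xi^{j+1}=\Big(I-\frac{4|z|^2}{w_j}\Gamma(I-\Gamma)\Big)\xi^j+Q(\xi^j)+O\big((w_*-w_j)|\xi^j|^2+|\xi^j|^3\big), \tag{5.3}$$
where $Q$ is a fixed quadratic map.

We first note that
$$\sum_j|\xi^j|^2<\infty. \tag{5.4}$$
Indeed, $\nabla^2h(z)$ is positive definite on $z^\perp$. So (2.2) and Theorem 1.1 give $W_{k+1}-W_k\ge c|u^{k+1}-u^k|^2\ge c'|g^k|^2$ for large $k$. The derivative of the spherical gradient at $z/|z|$ is $-|z|\Gamma$, which is invertible. Hence $|g^{2j}|\ge c''|\xi^j|$, and (5.4) follows.

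Split $\xi^j=\alpha^j+\beta^j$, where $\alpha^j$ lies in the eigenspace with $\nu_i=-1$ and $\beta^j$ is orthogonal to it. The linear part of (5.3) preserves this splitting. It multiplies $\alpha^j$ by $-(1+\omega_j)$, where $\omega_j=2(w_*/w_j-1)$ decreases to $0$. Therefore
$$|\alpha^{j+1}|\ge|\alpha^j|-C|\xi^j|^2,\qquad|\beta^{j+1}|\le(\bar\nu+o(1))|\beta^j|+C|\xi^j|^2 .$$
If $|\alpha^j|\le|\beta^j|$ for all large $j$, the second inequality gives the claim.

Otherwise $|\alpha^j|>|\beta^j|$ for all large $j$, because the two inequalities preserve this condition. The ratio $y_j=|\beta^j|/|\alpha^j|^2$ then satisfies $y_{j+1}\le(\bar\nu+o(1))y_j+C'$, so it is bounded. Let $Q_1$ be the $\alpha$-component of $Q$. Equation (5.3) reduces to
$$\alpha^{j+1}=-(1+\omega_j)\alpha^j+Q_1(\alpha^j)+O\big(\omega_j|\alpha^j|^2+|\alpha^j|^3\big).$$
When this is applied twice, the quadratic terms cancel, since $Q_1$ is even:
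$$\alpha^{j+2}=(1+\omega_j)(1+\omega_{j+1})\alpha^j+O\big(\omega_j|\alpha^j|^2+|\alpha^j|^3\big).$$
As $\omega_j\ge0$, we obtain $|\alpha^{j+2}|\ge(1-C|\alpha^j|^2)|\alpha^j|$ for large $j$. By (5.4), $\alpha^j$ cannot tend to zero. This contradicts $x^{2j}\to p$. ∎

### 5.3. Exceptional starts

**Lemma 5.3.** *(a) If $N$ has measure zero, so does the set of points from which some run of Algorithm 1.1 meets $N$.*

*(b) Let $p=(1-s)z$ with $z$ regular and $|s|<1$. Let $\theta>0$ be smaller than the spectral radius of $D\Theta(p)$ and different from the moduli of its eigenvalues. Then $p$ has an open ball $U$ around it with the following property. If the $\Theta$-orbits of all points of a set $Y$ stay in $U$, and $|\Theta^jy-\Theta^jy'|=O(\theta^j)$ for all $y,y'\in Y$, then $Y$ has measure zero.*

*Proof.* (a) For $x\in\mathcal U$ and $t>0$,
$$\det DT(tx)=\det\big(2t^{-1}\nabla^2h(x)-I\big).$$
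This vanishes for only finitely many $t$. So $T$ is a local diffeomorphism on an open set of full measure, and the points having a successor in a null set form a null set. Iterate and take a countable union.

(b) Decompose a vector as $d=d_++d_-$, according to the eigenvalues of modulus greater and less than $\theta$. Take $U$ so small that $D\Theta$ is nearly constant on it. For a difference $d$ of two points of $U$, the condition $|d_+|>|d_-|$ is then preserved by $\Theta$, and under this condition $|d_+|$ is multiplied by at least a fixed $\theta'>\theta$. No difference of two points of $Y$ can therefore satisfy it. Hence $Y$ lies in a Lipschitz graph over a proper subspace. ∎

*Proof of Theorem 1.3.* Part (a) follows from Lemmas 5.1 and 5.2 and equation (5.2).

For (b), first consider the points $p=(1-s)z$ with $\nu>1$. Apply Lemma 5.3(b) at each of them with some $\theta>1$, taking for $Y$ all points whose orbits stay in $U$. Countably many of these balls cover all such $p$. By Lemma 5.3(a), the starts that converge to one of them form a null set.

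The remaining bad limits have every $\nu_i\in[-1,1)$, since $\nu_i\ne1$ by regularity, and have either $s=0$ or $\min_i\nu_i=-1$. Regular points are isolated, and each gives at most three such values of $s$. So there are countably many of these limits $p$. For each, choose $\theta\in(\bar\nu,1)$, and let $Y$ be the set of points whose orbits stay in $U$ and converge to $p$. The derivative $D\Theta(p)$ has the eigenvalue $1$, so Lemmas 5.2 and 5.3 show that the corresponding starts form a null set.

Outside these null sets, $s\neq0$ and $\nu<1$. The inequality $\nu_i<1$ means $0<\gamma_i<1$, so $H_F(z)$ is positive definite.

For (c), choose $\theta\in(\nu,1)$. Near $(1-s)z$, the map $\Theta$ contracts $\xi$ by the factor $\theta$ and, by (5.2), moves the point by $O(|\xi|)$. An orbit starting close enough therefore stays in this neighbourhood and converges to a point of the ray, having moved a total distance $O(|\xi^0|)$. ∎

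The two main estimates can be combined. Under Theorem 1.2(a), a limit cycle has $(1-s)|z|\le7\sigma$ and $|z|\ge2M/3$. The factor $2/(1-s^2)$ selected by the method is therefore at least $2/(21\varepsilon)$.

## 6. Examples

Both examples are analysed by hand. The iteration counts below are proved bounds, not computed runs.

**Example 1.** For $\alpha\neq0$, let
$$A(x)=\begin{pmatrix}(\alpha+1)x_1&x_2\\x_2&(\alpha-1)x_1\end{pmatrix},\qquad\lambda^*=(-1,1),\qquad\gamma=\frac{\alpha^2}{1+\alpha^2}.$$
The eigenvalues are $\alpha x_1\pm\|x\|_2$, and the solutions are $(0,\pm1)$. Here $h(x)=2\|x\|_2$ and $B=2\operatorname{diag}(1+\alpha^2,1)$. The LP step is
$$x\mapsto\big((1-\gamma)x_1,\;x_2\big)/\|x\|_2 .$$
There are four nonzero stationary points, and all are regular. The solutions have $\gamma_1=\gamma$, and the points $(\pm(1-\gamma),0)$ have $\gamma_1=-\alpha^2$. By Lemma 2.1 and Theorem 1.3, for almost every start with $F(x^0)<F(0)$ the doubled method fails to converge, while its midpoints converge to a solution.

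In the metric $B$, the function $h$ is the support function of an ellipse with semi-axes $\sqrt2$ and $\sqrt{2(1-\gamma)}$. Its least radius of curvature is $\mu=\sqrt2(1-\gamma)$. So $M=\sqrt2$ and $\sigma=\gamma M$.

Let $p$ be the squared sine of the angle, in this metric, between $u$ and the $x_2$-axis. Direct calculation gives
$$h=M\sqrt{1-\gamma p},\qquad\tfrac12\sigma p\le M-h\le\sigma p,\qquad|g|^2=\frac{\sigma^2p(1-p)}{1-\gamma p}.$$
Take $\gamma\le1/6$, $p_0=\frac12$ and $2\sigma\le|x^0|\le3\sigma$. By Theorem 1.2(b), $p_k\le\frac12$ for all $k$, so $|g^k|^2\ge\frac12\sigma(M-h_k)$. Also $|x^0|+2\Delta\le4\sigma$. Each odd step therefore multiplies $M-h_k$ by at most $7/8$, and
$$p_{2j}\le(7/8)^j\qquad\text{for every }\gamma\le1/6 .$$
LP instead has $p_k/(1-p_k)=(1-\gamma)^{2k}$ exactly. For $\gamma=10^{-4}$, reaching $p\le10^{-12}$ takes LP more than $138{,}000$ iterations. It takes the doubled method at most $414$.

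**Example 2.** Small $\varepsilon$ is typical of large Gaussian problems with few parameters. Let $A_1,\dots,A_\ell$ be independent GOE matrices, with off-diagonal variance $1/n$ and diagonal variance $2/n$. Let $\lambda^*$ be the spectrum of $A(x^*)$, where $x^*=(1,0,\dots,0)$.

**Proposition 6.1.** *Fix $\ell\ge2$ and $0<\zeta<2/3$. With probability tending to one as $n\to\infty$, we have $\sigma\le n^{-2/3+\zeta}M$, and $x^*$ is regular with every $\gamma_i=(2+o(1))/n$.*

*Proof.* Say that an event is *overwhelming* if, for every $D$, it has probability at least $1-n^{-D}$ for large $n$. If $u,v$ are orthonormal in the Euclidean sense, then $A(u)$ and $A(v)$ are independent GOE matrices. Gaussian concentration makes $B=nI+O(\log n)$ overwhelming. By Cauchy–Schwarz,
$$M=\|\lambda^*\|_2=|x^*|=\sqrt n\,\big(1+O(\log n/n)\big).$$

We use eigenvalue rigidity [7]: for any fixed $\zeta'>0$, it is overwhelming that every eigenvalue of a GOE matrix is within $n^{-2/3+\zeta'}$ of the corresponding semicircle quantile. Put $\kappa=n^{-2/3+\zeta/2}$. A union bound over a net of mesh $n^{-10}$, together with Weyl's inequality, shows that the following hold simultaneously for all Euclidean unit vectors $u$:

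- $|\lambda_i(u)-\lambda_i^*|\le\kappa$ for every $i$;
- every interval of length $t\ge\kappa$ contains at most $Cnt$ eigenvalues of $A(u)$.

Suppose that $X=A(u)$ has simple eigenvalues $\lambda_i$, and let $V_{ij}$ be the entries of $V=A(v)$ in its eigenbasis. Second-order perturbation theory gives
$$\partial_v^2h(u)=\sum_{i\ne j}\frac{\lambda_i^*-\lambda_j^*}{\lambda_i-\lambda_j}V_{ij}^2\ \ge\ \|V\|_F^2-Y(u,v),\qquad Y=\sum_{i,j}\psi(\lambda_i-\lambda_j)V_{ij}^2,$$
where $\psi(t)=\min(1,2\kappa/|t|)$. Here we used that each quotient is nonnegative and at least $1-2\kappa/|\lambda_i-\lambda_j|$.

For a fixed orthonormal pair $u,v$, it is overwhelming that all $V_{ij}^2\le(\log n)^2/n$. The eigenvalue count gives $\sum_{i,j}\psi(\lambda_i-\lambda_j)\le Cn^2\kappa\log n$. Thus $Y\le Cn\kappa(\log n)^3$.

To make this uniform, write $Y=\langle V,\psi(\operatorname{ad}_X)V\rangle_F$, where $\operatorname{ad}_XV=XV-VX$. A Lipschitz function acts on self-adjoint operators with the same Lipschitz constant in the Hilbert–Schmidt norm. So $Y$ is $O(n^3)$-Lipschitz in $(u,v)$, and a second net of mesh $n^{-10}$ extends the bound to all orthonormal pairs. Hence
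$$\partial_v^2h(u)\ge n\big(1-C\kappa(\log n)^3\big).$$
The corresponding second derivative of $|\cdot|$ is at most $|v|^2/|u|=\sqrt n\,(1+O(\log n/n))$. Both Hessians annihilate $u$. Lemma 4.1(b) now gives $\mu\ge\sqrt n\,(1-C'\kappa(\log n)^3)$, which proves the first claim.

At $x^*$ the eigenvalues are almost surely simple, and $H_F=J^TJ$ with $J$ their Jacobian. The first column of $J$ is $\lambda^*$, and the other entries are independent $N(0,2/n)$ variables. A vector $v$ with $\langle v,x^*\rangle=0$ has first coordinate $O(\log n/n)\|v\|_2$. Uniformly over such $v$,
$$\|Jv\|_2^2=(2+o(1))\|v\|_2^2,\qquad|v|^2=(1+o(1))\,n\|v\|_2^2 .$$
The second claim follows. ∎

Since $M=\|\lambda^*\|_2$ is known, one can start with $|x^0|=2n^{-2/3+\zeta}M$ in any direction. The gain per odd step guaranteed by Theorem 1.2(b) then exceeds the guarantee for LP by a factor of at least $\frac13n^{2/3-\zeta}$.

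Locally the difference is of order $n$. LP has convergence factor $1-(2+o(1))/n$ at $x^*$. For fixed $t>2$, Theorem 1.3(c) shows that the doubled method, started close enough to $(t/n)x^*$, has two-step factor $|1-4/t|+o(1)$.

## 7. Conclusion

For linear families with a fully prescribed spectrum, the bound $H_F\le B$ of [4] is an equality along rays. Doubling the step therefore leaves a radial oscillation undamped. Section 3 showed that this oscillation sets the step length of a gradient method on the sphere. Section 4 showed that, when $\sigma\le M/6$ and the start is small, the step adapts to the actual curvature across rays. Section 5 showed that, at regular points, almost every run ends in a nontrivial stable cycle whose midpoint is a local minimiser. In practice one should return the midpoint, and test for convergence on successive midpoints rather than successive iterates.

Two cases remain open. Outside the range of Theorem 1.2(b), we have proved convergence to a cycle only when the midpoints have a regular cluster point. When $A_0\ne0$ or $m<n$, we have proved only Lemma 2.1, and we make no claim of acceleration.
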